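# The Cut-Set Bound Can Overestimate the Pre-Log of Noncoherent Fading Relay Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** The peak-power-limited, single-antenna relay channel is studied for independent, stationary, bandlimited Rayleigh fading whose realizations are unknown to all terminals. Let $B_1,B_2,B_3\in(0,1)$ be the normalized Doppler bandwidths of the transmitter–relay, transmitter–receiver, and relay–receiver links, and let each spectral density be bounded away from zero on its band. It is shown that if $B_3<B_2$ and $B_1+B_2<1$, then the capacity pre-log is strictly smaller than the pre-log $\Pi^*=(1-B_3)/(1+B_2-B_3)$ of the cut-set bound. The gap between capacity and this bound therefore grows logarithmically with the signal-to-noise ratio (SNR). It is further shown that if, in addition, $B_1\le B_2$, then a nonlinear compress-and-forward strategy achieves the pre-log $\Pi^*\bigl(1-B_1^2/(1-B_2)\bigr)$. For fixed $B_3<B_2$ and $B_1\to0$, the loss in pre-log is thus of exact order $B_1^2$, whereas decode-and-forward loses at least order $B_1$.

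## I. Introduction

In a *relay channel*, a message travels from a transmitter to a receiver both directly and through a third terminal. When the channel coefficients are known, the cut-set bound [1] describes the high-SNR capacity well: Avestimehr, Diggavi, and Tse [2] showed that quantize-map-and-forward approaches it to within a constant that depends only on the size of the network. The bound is not exact [3], [4], but its error stays bounded.

In a *noncoherent* channel, the terminals know only the law of the fading. If the fading is regular, that is, not perfectly predictable from its past, then the point-to-point capacity grows like $\log\log\mathsf{SNR}$ [5]. If the fading has normalized bandwidth $B<1$, as in Jakes' model, then it grows like $(1-B)\log\mathsf{SNR}$ [6]. The coefficient of $\log\mathsf{SNR}$ is called the *pre-log*.

Koch and Kramer [7] studied the noncoherent relay channel with regular fading. They proved that decode-and-forward is within one bit of capacity at high SNR if the link into the relay is at least as predictable as the link out of it, and they discussed whether quantize-map-and-forward would do better. For nonregular fading they gave bounds on the pre-log and conditions under which these bounds meet [8]. Later work has mostly concerned block fading [9]–[11]. In particular, Sebastian and Diggavi [11] showed that a cut-set bound gives the generalized degrees of freedom of the noncoherent diamond network, provided the relays divide out the fading before quantizing.

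We show that for bandlimited fading the cut-set bound can fail in its leading term, already with one relay and one antenna per terminal. The reason is that a relay cannot separate the transmitted signal from the fading for free. It must either be allowed to learn part of the fading, which uses up the transmitter's signal space, or forward part of it, which uses up its own link. Our upper bound quantifies this cost for arbitrary codes. Our lower bound shows that the cost is much smaller than training would suggest. A relay whose incoming link has a small bandwidth $B_1$ needs only a fraction of order $B_1$ of the significant digits of the fading, since the remainder can be filtered out in the logarithmic domain. With the other bandwidths fixed, both bounds give a loss of order $B_1^2$.

Several ingredients have precedents. That a second receive antenna can raise the noncoherent pre-log was discovered for correlated block fading in [12], and entropy bounds based on Jacobians are used in [12], [13]. The alternating chain in our converse is an entropy version of Christ's method of refinements [14], and our strategy is modeled on the Knapp examples for the convolution inequalities studied there. The coordinates in Lemma 3 are those used for rational maps in [15]. Filtering a logarithm to separate multiplied signals goes back to [16].

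Section II gives the channel model, and Section III defines the pre-log and states two benchmarks. Section IV contains the main results. Section V collects auxiliary results, and Sections VI and VII prove the two theorems. Sections VIII and IX discuss constant-gap approximations and conclude.

## II. Channel Model

The transmitter maps a uniformly distributed message to $X_1,\dots,X_n$. The relay's symbol $X_{r,k}$ is a function of $Y_{r,1},\dots,Y_{r,k-1}$. The relay and the receiver observe

$$Y_{r,k}=H_{1,k}X_k+Z_{r,k},\qquad Y_k=H_{2,k}X_k+H_{3,k}X_{r,k}+Z_k .$$

The three fading processes and the two noise processes are independent of each other and of the message. All five are stationary, zero-mean, unit-variance, circularly-symmetric complex Gaussian processes, and the noises are white. No terminal knows their realizations.

The process $\{H_{\ell,k}\}$ has a spectral density $f_\ell$ on $[-1/2,1/2]$. We assume that, for some $0<B_\ell<1$ and $0<c\le1$,

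$$f_\ell(\lambda)\ge c\ \text{ for }|\lambda|\le B_\ell/2,\qquad f_\ell(\lambda)=0\ \text{ otherwise.}\tag{1}$$

This covers flat spectra and Jakes' spectrum. The inputs satisfy $|X_k|^2\le\mathsf{SNR}$ and $|X_{r,k}|^2\le\mathsf{SNR}$. Multiplying either peak power by a constant does not change the pre-log.

Symbols without a time index denote vectors. Products, quotients, and functions of vectors are taken componentwise. Logarithms are natural.

## III. Channel Capacity and Pre-Log

The capacity $C(\mathsf{SNR})$ is the supremum of the rates at which the error probability can be made to vanish as $n\to\infty$. The pre-log is

$$\Pi\triangleq\limsup_{\mathsf{SNR}\to\infty}\frac{C(\mathsf{SNR})}{\log\mathsf{SNR}} .$$

Our lower bounds also hold for the limit inferior. We compare $C$ with the cut-set expression

$$C_{\rm cut}(\mathsf{SNR})\triangleq\limsup_{n\to\infty}\,\sup\,\frac1n\min\bigl\{I(X;Y_r,Y|X_r),\ I(X,X_r;Y)\bigr\},$$

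where the supremum is over all peak-limited inputs that are independent of the fading and the noise. For channels with memory, the first term is sometimes written with causal conditioning or with no conditioning. Our lower bound on $C_{\rm cut}$ uses independent inputs that are never active simultaneously, so it applies to these versions too.

If $B_3\ge B_2$, then $\Pi=1-B_2$ by [6] and Lemma 4 below, and the relay may be turned off. We therefore consider $B_3<B_2$ and define

$$\theta\triangleq B_2-B_3,\qquad \Pi^*\triangleq\frac{1-B_3}{1+\theta}.$$

**Proposition 1 (Benchmarks).** *Consider the channel of Section II with $B_3<B_2$.*

*(a) The pre-log of $C_{\rm cut}$ is at most $\Pi^*$. If $B_1+B_2<1$, then $C_{\rm cut}/\log\mathsf{SNR}\to\Pi^*$.*

*(b) Codes whose message can also be decoded reliably by the relay achieve a pre-log of at most*

$$\Pi^*\Bigl(1-\frac{\theta B_1}{1+\theta-B_1}\Bigr).\tag{2}$$

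*Proof:* See Appendix IV. ∎

## IV. Main Results

**Theorem 1 (Upper bound).** *Consider the channel of Section II with $B_3<B_2$. Then*

$$\Pi\le\frac{\Pi^*}{1+\gamma},$$

*where*

$$\gamma\triangleq\max_{d\in\mathbb N}\ \bigl(\min\{1,dB_1\}+B_2-1\bigr)\min\Bigl\{\frac{\theta}{(1+\theta)d},\ \frac{2}{d(d+3)}\Bigr\}.$$

*Proof:* See Section VI. ∎

The choice $d=\lceil1/B_1\rceil$ shows that $\gamma>0$. Together with Proposition 1(a), this gives the following.

**Corollary 1.** *If $B_3<B_2$ and $B_1+B_2<1$, then*

$$\liminf_{\mathsf{SNR}\to\infty}\frac{C_{\rm cut}(\mathsf{SNR})-C(\mathsf{SNR})}{\log\mathsf{SNR}}\ge\frac{\gamma\,\Pi^*}{1+\gamma}>0 .$$

The next bound is achieved by a relay that does not decode.

**Theorem 2 (Lower bound).** *Consider the channel of Section II with $B_3<B_2$, $B_1\le B_2$, and $B_1+B_2<1$. Then*

$$\Pi\ge\Pi^*\Bigl(1-\frac{B_1}{\lceil(1-B_2)/B_1\rceil}\Bigr)\ge\Pi^*\Bigl(1-\frac{B_1^2}{1-B_2}\Bigr).$$

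*Proof:* See Section VII. ∎

If $B_1\le\theta(1-B_2)/(1+\theta)$, then this bound strictly exceeds both the decode-and-forward bound (2) and the pre-log $1-B_2$ of direct communication. For small $B_1$, the two theorems agree in order of magnitude.

**Corollary 2.** *Fix $0<B_3<B_2<1$. As $B_1\to0$,*

$$\bigl(\kappa-o(1)\bigr)B_1^2\ \le\ 1-\frac{\Pi}{\Pi^*}\ \le\ \frac{B_1^2}{1-B_2},$$

*where $\kappa=2B_2$ if $B_2\le1/2$, and $\kappa=1/\bigl(2(1-B_2)\bigr)$ if $B_2\ge1/2$.*

*Proof:* Use Theorem 2, and take $d=\lceil\min\{1,2(1-B_2)\}/B_1\rceil$ in Theorem 1. ∎

For $B_2\ge1/2$, the coefficient of $B_1^2$ is thus determined to within a factor of two. For example, let $(B_1,B_2,B_3)=(0.01,0.5,0.1)$. The relative loss $1-\Pi/\Pi^*$ then lies between $9.7\cdot10^{-5}$ and $2\cdot10^{-4}$, while that of decode-and-forward exceeds $2.8\cdot10^{-3}$.

## V. Auxiliary Results

Let $L\triangleq\log\mathsf{SNR}$ be large, and let $\delta\triangleq\mathsf{SNR}^{-1/2}$. The constants in $O(\cdot)$ depend only on $c$, the bandwidths, and fixed auxiliary parameters. We write $x\lesssim y$ if $x\le y+O(n\log L)$, where $n$ is the number of channel uses under consideration. The norm of a polynomial is the Euclidean norm of its coefficient vector, and its differential entropy is that of this vector.

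All proofs use only the following weakening of (1), which allows the spectra to depend on the SNR:

$$f_\ell(\lambda)\ge c\ \text{ for }|\lambda|\le B_\ell/2,\qquad\int_{|\lambda|>B_\ell/2}f_\ell(\lambda)\,d\lambda\le\delta^2.\tag{3}$$

Call a complex random variable $U$ *tame* if $\mathsf E\log(1+|U|)=O(\log L)$. Sums and products of boundedly many tame variables are tame, whatever their dependence. Comparison with the density proportional to $(1+|u|)^{-3}$ gives

$$h(U)\le3\,\mathsf E\log(1+|U|)+O(1),\tag{4}$$

so a tame variable has differential entropy at most $O(\log L)$.

**Lemma 1.** *Let $F$ be a matrix of operator norm at most one whose rows have squared norm $\beta$, and let $x_k\ge0$. Then*

$$\log\det\bigl(I+F^*\operatorname{diag}(x)F\bigr)\ge\beta\sum_k\log(1+x_k).\tag{5}$$

*Consequently, for every $x\in\mathbb C^n$ and independent unit-variance white Gaussian noise $W$,*

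$$h(H_\ell x+W)\ge B_\ell\sum_k\log(1+|x_k|^2)-O(n).\tag{6}$$

*Proof:* Let $\{e_i\}$ be an orthonormal eigenbasis of the matrix in (5). Its $i$-th eigenvalue is $1+\sum_kx_k|(Fe_i)_k|^2$, and the weights $|(Fe_i)_k|^2$ sum over $k$ to at most one. By concavity, the logarithm of this eigenvalue is at least $\sum_k|(Fe_i)_k|^2\log(1+x_k)$. Summing over $i$ gives (5).

Let $K_0$ be the Toeplitz matrix whose symbol is the indicator of the band. Then $0\preceq K_0\preceq I$, its diagonal entries equal $B_\ell$, and the covariance of $H_\ell$ dominates $cK_0$. Applying (5) with $F=K_0^{1/2}$ gives (6). ∎

We next represent the fading by polynomials. Put

$$s=\lceil L\rceil,\quad N=s^3,\quad T=N-2s^2,\quad z_k=e^{2\pi ik/N},\quad q_\ell=2\lceil N(B_\ell/2+1/s)\rceil .$$

Then $B_\ell N\le q_\ell<T$ and $q_\ell/T=B_\ell+O(1/L)$. Time is divided into *blocks* of length $T$.

**Lemma 2.** *From $\{H_{\ell,k}\}$ and independent randomness one can construct polynomials $P_b$ of degree $q_\ell$, one for each block $b$, whose coefficients are jointly circularly-symmetric Gaussian and which satisfy the following.*

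*(a) $\mathsf E\bigl|z_k^{q_\ell/2}H_{\ell,bT+k}-P_b(z_k)\bigr|^2=O(\delta^2)$ for $1\le k\le T$.*

*(b) Every coefficient has variance in $[\delta^2/N,2]$. The variance of $P_b(e^{2\pi it/N})$ is at least $\delta^2/N$ for all real $t$, and lies in $[1/2,2]$ for $0\le t\le T$.*

*(c) If $T$ divides $n$, then $h(P_0,\dots,P_{n/T-1})\gtrsim0$.*

*Proof:* See Appendix I. ∎

The rotation $z_k^{q_\ell/2}$ is known. Whenever we use the lemma, we apply this rotation to the corresponding channel output and drop it from the notation.

Recall that if $P=\alpha\prod_{i=1}^q(z-\zeta_i)$ and $P'$ has degree $q'$, then their *resultant* is $\operatorname{Res}(P,P')=\alpha^{q'}\prod_iP'(\zeta_i)$. It is multiplicative in each argument. Up to sign, it is the determinant of the Sylvester map $(U,U')\mapsto UP+U'P'$, where $\deg U<q'$ and $\deg U'<q$. The next lemma says that two fading polynomials can have a small resultant only if they are strongly dependent.

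**Lemma 3.** *Let each of $P$ and $P'$ be distributed as a polynomial of Lemma 2, possibly for different links. For every coupling with $I(P;P')<\infty$,*

$$h(P,P')\le(1-1/L)\,\mathsf E\log|\operatorname{Res}(P,P')|^2+O(T\log L).$$

*Proof:* See Appendix II. ∎

## VI. Proof of Theorem 1

We first isolate the part $J$ of the received signal that lies above the transmitter's power level. We then show that a rate near the cut-set bound forces both $(X,J)$ and $(Y_r,J)$ to be nearly independent of $H_1$. In that case $X$ can be multiplied and divided repeatedly by nearly independent copies of the fading without changing $J$. Bandwidths add under multiplication, so about $1/B_1$ such steps fill the signal space. Hence $J$ says little about $X$, and the receiver cannot decode.

### A. Splitting the received signal

Define

$$a_k\triangleq\lfloor\log(1+|X_k|^2)\rfloor,\qquad A\triangleq\mathsf E\sum_ka_k,\qquad V\triangleq Y+e^{a/2}W,\qquad J\triangleq(a,V),$$

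where $W$ is independent unit-variance white Gaussian noise. Each $a_k$ takes $O(L)$ values, so $H(a)\lesssim0$.

**Lemma 4.** *For all peak-limited $(X,X_r)$ that are independent of $(H_2,H_3,Z,W)$,*

$$I(X,X_r;J)\lesssim(1-B_3)(nL-A),\tag{7}$$

$$I(X,X_r;Y|J)\lesssim(1-B_2)A,\tag{8}$$

$$I(X;J|X_r)\lesssim0.\tag{9}$$

*Proof:* Let $a'_k=\lfloor\log(1+|X_{r,k}|^2e^{-a_k})\rfloor$ and $A'=\mathsf E\sum_ka'_k$. Then $H(a,a')\lesssim0$ and $A+A'\lesssim nL$. Bounding variances gives $h(V|a,a')\lesssim A+A'$. Conditioning on $(H_2,Z)$ and using (6) gives $h(V|X,X_r)\gtrsim A+B_3A'$. This proves (7).

Let $Y'=H_2X+Z$. Given the inputs, $Y'_k$ has variance at most $e^{a_k+1}$. Hence, by (6),

$$h(Y|J,X,X_r)\ge h(Y|J,X,X_r,H_3)=h(Y'|X)-I(Y';Y'+e^{a/2}W|X)\gtrsim B_2A .$$

Since $h(Y|J)\le h(e^{a/2}W|a)\lesssim A$, this proves (8). Finally,

$$I(X;J|X_r)\le H(a)+I(X;V|X_r,a,H_3)\le H(a)+h(Y'+e^{a/2}W|a)-h(e^{a/2}W|a)\lesssim0.\qquad∎$$

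### B. The cost of learning and of forwarding the fading

Let $R$ be achievable, and take a sufficiently long code. By appending fewer than $T$ idle symbols we may assume that $T$ divides $n$. Fano's inequality gives $nR\lesssim H(X)$ and $H(X|Y)\lesssim0$.

Let $\mathbf P$ be the collection of polynomials of Lemma 2 for $H_1$, and let $p\in\mathbb C^n$ list their values $P_b(z_k)$, $1\le k\le T$. By Lemma 2,

$$Y_r=pX+E,\tag{10}$$

where $E_k$, $p_k$, and $1/p_k$ are tame. Note that $\mathbf P$ is independent of $X$, and that $(J,Y)$ is independent of $(\mathbf P,Y_r)$ given $(X,X_r)$. Define

$$u\triangleq I(\mathbf P;Y_r,J),\qquad w\triangleq I(\mathbf P;X,J).$$

We claim that

$$H(X|J)\lesssim(1-B_2)A,\tag{11}$$

$$nR+w\lesssim(1-B_3)nL-\theta A,\tag{12}$$

$$nR+u\lesssim A.\tag{13}$$

In particular, $u$ and $w$ are $O(nL)$.

Inequality (11) follows from (8), because $H(X|J)\le I(X;Y|J)+H(X|Y)$. Next,

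$$I(X;J)+w=I(X,\mathbf P;J)\le I(X,X_r;J).$$

Adding (11) and using (7) gives (12).

To prove (13), recall that $X_r$ is a function of $Y_r$. By (9),

$$I(\mathbf P;J|Y_r)\le I(\mathbf P,Y_r,X;J|X_r)=I(X;J|X_r)\lesssim0 .$$

Therefore

$$u\lesssim I(\mathbf P;Y_r)=I(X,\mathbf P;Y_r)-H(X)+H(X|Y_r,\mathbf P).$$

The first term on the right is at most $H(a)+h(Y_r|a)-h(Z_r)\lesssim A$. For the last term, subtracting $H_3X_r+H_2Y_r/p$ from $Y$ and using (4) yields

$$H(X|Y_r,\mathbf P)\lesssim I(X;Y|Y_r,\mathbf P,H_2,H_3)\le h(Z-H_2E/p)-h(Z)\lesssim0 .$$

This proves (13).

### C. Lower bound on $H(X|J)$

We show that, for every fixed $d\in\mathbb N$,

$$H(X|J)\gtrsim\min\{1,dB_1\}A-d(u+w)-\binom d2\min\{u,w\}.\tag{14}$$

*The chain.* We construct triples $(X^{(i)},\mathbf P^{(i)},Y_r^{(i)})$, $i=1,\dots,2d$. The first is $(X,\mathbf P,Y_r)$.

- For even $i$, keep $Y_r^{(i)}=Y_r^{(i-1)}$ and draw $(X^{(i)},\mathbf P^{(i)})$ afresh from the conditional law of $(X,\mathbf P)$ given $(Y_r,J)$.
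- For odd $i>1$, keep $X^{(i)}=X^{(i-1)}$ and draw $(\mathbf P^{(i)},Y_r^{(i)})$ afresh from the conditional law of $(\mathbf P,Y_r)$ given $(X,J)$.

Every triple has the same joint law with $J$ as the first. In each block, let $Q$ be the product of the $d$ odd-indexed polynomials and $Q'$ the product of the $d$ even-indexed ones. By (10), for even $i$,

$$X^{(i)}=\bigl(p^{(i-1)}X^{(i-1)}+E^{(i-1)}-E^{(i)}\bigr)/p^{(i)} .$$

Iterating, we obtain at position $k$ of each block

$$X^{(2d)}_k=X^{(1)}_k\,\frac{Q(z_k)}{Q'(z_k)}+\text{a tame variable}.\tag{15}$$

*The entropy of the factors.* Given $J$ and the variable kept at step $i$, the collection $\mathbf P^{(i)}$ is independent of all earlier triples. The chain rule therefore gives

$$h(\mathbf P^{(1)},\dots,\mathbf P^{(2d)}|J,X^{(1)})\ge2d\,h(\mathbf P)-d(u+w).$$

Let $\Omega$ consist of $J$, $X^{(1)}$, all even-indexed polynomials, and the leading coefficients of the odd-indexed ones. Let $\mathbf U$ consist of the remaining coefficients of the odd-indexed polynomials. Each coefficient has entropy at most $O(1)$, so Lemma 2(c) yields

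$$h(\mathbf U|\Omega)\gtrsim-d(u+w).\tag{16}$$

For odd $i<j$, the collections $\mathbf P^{(i)}$ and $\mathbf P^{(j)}$ are conditionally independent given $(Y_r^{(i)},J)$, and also given $(X^{(j)},J)$. Thus $I(\mathbf P^{(i)};\mathbf P^{(j)})\le\min\{u,w\}$, and

$$\sum_bh(P_b^{(i)},P_b^{(j)})\ge2h(\mathbf P)-\min\{u,w\}.$$

Since $\min\{u,w\}=O(nL)$, Lemmas 2(c) and 3 give

$$\sum_b\mathsf E\log\bigl|\operatorname{Res}(P_b^{(i)},P_b^{(j)})\bigr|^2\gtrsim-\min\{u,w\}.\tag{17}$$

*The entropy of the product.* Let $\mathbf Q$ consist of the nonleading coefficients of $Q$ in all blocks. Fix the leading coefficients of the factors. In each block, multiplication maps their $dq_1$ other coefficients holomorphically to the $dq_1$ nonleading coefficients of $Q$. A preimage is determined by assigning each root of $Q$ to a factor, so the map is at most $d^{dq_1}$-to-one.

Up to sign, the complex Jacobian determinant of this map is the product of the resultants of all pairs of factors. For two factors the derivative is the Sylvester map. The general case follows by multiplying in one factor at a time and using the multiplicativity of the resultant.

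By the change-of-variables formula, a map that is at most $M$-to-one, with complex Jacobian determinant $\mathcal J$, changes differential entropy by at least $\mathsf E\log|\mathcal J|^2-\log M$. Hence (16) and (17) imply

$$h(\mathbf Q|\Omega)\gtrsim-d(u+w)-\binom d2\min\{u,w\}.\tag{18}$$

*Recovering the product.* Consider one block, and set $a_k=0$ for $T<k\le N$. Define $\hat Q_k=Q'(z_k)X_k^{(2d)}/X_k^{(1)}$ if $a_k\ge1$, and $\hat Q_k=0$ otherwise. This is a function of $(\Omega,X^{(2d)})$. Since $|X_k^{(1)}|^2\ge e^{a_k}/2$ whenever $a_k\ge1$, it follows from (15) that

$$e^{a_k/2}\bigl(Q(z_k)-\hat Q_k\bigr)\ \text{ is tame},\qquad1\le k\le N.\tag{19}$$

Let $N'=\min\{N,dq_1\}$, and let $F$ be the $N\times N'$ matrix with entries $z_k^j/\sqrt N$, $0\le j<N'$. Its columns are orthonormal, so (5) with $x_k=e^{a_k}-1$ gives

$$\log\det\bigl(F^*\operatorname{diag}(e^{a})F\bigr)\ge\frac{N'}N\sum_ka_k .$$

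By the Cauchy–Binet formula, there is a set $\mathcal I$ of $N'$ rows, depending only on $a$, such that

$$\log|\det F_{\mathcal I}|^2+\sum_{k\in\mathcal I}a_k\ge\frac{N'}N\sum_ka_k-N\log2.\tag{20}$$

The coefficients of $Q$ of degree at least $N'$ are tame, since each is bounded by the product of the $\ell^1$-norms of the factors. Given these coefficients, the values $Q(z_k)$, $k\in\mathcal I$, are an affine function of the lowest $N'$ coefficients, with matrix $\sqrt NF_{\mathcal I}$. We change variables accordingly, use (4), (19), and (20), and sum over the blocks. Since $N'/N\ge\min\{1,dB_1\}$, we obtain

$$h(\mathbf Q|\Omega,X^{(2d)})\lesssim-\min\{1,dB_1\}A.\tag{21}$$

Finally, $H(X|J)=H(X^{(2d)}|J)\ge I(\mathbf Q;X^{(2d)}|\Omega)$. Subtracting (21) from (18) proves (14).

### D. Combining the bounds

Choose $d$ to attain the maximum defining $\gamma$. By (11) and (14),

$$\bigl(\min\{1,dB_1\}+B_2-1\bigr)A\lesssim\frac{d(d+3)}2\min\{u,w\}+d\,|u-w| .$$

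Since $0<\theta<1$, we also have $\theta u+w\ge(1+\theta)\min\{u,w\}+\theta|u-w|$. Consequently,

$$\theta u+w\gtrsim(1+\theta)\gamma A\gtrsim(1+\theta)\gamma\,nR,$$

where the last step uses (13). Adding $\theta$ times (13) to (12) now yields

$$(1+\theta)(1+\gamma)R\le(1-B_3)L+O(\log L).$$

This proves Theorem 1. ∎

## VII. Proof of Theorem 2

Let $m\ge1$ be the largest integer with $mB_1+B_2<1$, and put

$$\rho\triangleq\frac1{m+1}=\frac1{\lceil(1-B_2)/B_1\rceil},\qquad r\triangleq\delta^\rho .$$

The idea is as follows. Suppose that the relay has a bandlimited estimate $\hat H$ of $H_1$ with error of order $r$. Then $\hat H^m\log(H_1/\hat H)$ has bandwidth $mB_1$, up to an error of order $r^{m+1}=\delta$. A high-pass filter therefore removes the fading from $\hat H^m\log(Y_r/\hat H)$ down to the noise level. More than a fraction $B_2$ of the dimensions survives the filter, which is enough for the receiver to resolve its own fading.

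### A. Signaling and relay operation

We first consider a single block in which the relay is silent, so that $n=T$ in the notation $\lesssim$. Let $P_1$ and $P_2$ now denote the independent polynomials of Lemma 2 for $H_1$ and $H_2$. In vector expressions, a polynomial stands for its values at $z_1,\dots,z_T$.

Choose a set $\mathcal K\subset\{1,\dots,T\}$ of $q_1+1$ *pilot positions* that maximizes the modulus of the Vandermonde determinant of the nodes $z_k$, $k\in\mathcal K$. The value of a Lagrange basis polynomial at any of $z_1,\dots,z_T$ is a ratio of two such determinants, so it has modulus at most one.

The transmitter sends $X_k=S_k/(2\delta)$. The $S_k$ are independent and uniform on the points of the grid $1+\delta\mathbb Z[i]$ that satisfy $|S_k-1|\le r$ for $k\in\mathcal K$, and $|S_k-1|\le1/2$ otherwise. Thus even the pilots carry data, and

$$H(S)=(1-\rho B_1)TL+O(T).\tag{22}$$

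Let $y_r=2\delta Y_r$ and $y=2\delta Y$. Let $\mathcal G$ be the event that, for $\ell=1,2$ and all $k\le T$,

$$\|P_\ell\|\le L^3,\quad|P_\ell(z_k)|\ge L^{-3},\quad|y_{r,k}-P_1(z_k)S_k|\le L\delta,\quad|y_k-P_2(z_k)S_k|\le L\delta .$$

By Lemma 2 and the union bound, $\Pr(\mathcal G^c)=O(1/L)$. We write $\tilde O(x)$ for a quantity whose norm on $\mathcal G$ is at most $L^{O(1)}x$.

The relay rounds $y_{r,k}$, $k\in\mathcal K$, to the grid $r\mathbb Z[i]$ and interpolates the results by a polynomial $\hat P$ of degree at most $q_1$. By the choice of $\mathcal K$, the polynomial $\Delta=P_1-\hat P$ is $\tilde O(r)$ at all of $z_1,\dots,z_T$.

Let $\Gamma$ be the orthogonal projection in $\mathbb C^T$ whose kernel consists of the polynomials of degree at most $mq_1$. Using the principal branch of the logarithm, the relay computes

$$\psi\triangleq\Gamma\bigl(\hat P^m\log(y_r/\hat P)\bigr).$$

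Its description $D$ of the block consists of $\hat P$ and of $\psi$ rounded to the grid $\delta\mathbb Z[i]$. If a quantity to be rounded is undefined, or exceeds the bound $L^{O(1)}$ that holds on $\mathcal G$, then $D$ is an erasure symbol.

Taylor's formula gives

$$\hat P^m\log\Bigl(1+\frac\Delta{\hat P}\Bigr)=\sum_{j=1}^m\frac{(-1)^{j-1}}j\Delta^j\hat P^{m-j}+\tilde O(r^{m+1}).$$

The sum is a polynomial of degree at most $mq_1$, so $\Gamma$ annihilates it. Since $|S_k-1|\le1/2$, no branch cut is crossed when the logarithm of $y_r/\hat P$ is split into its factors. Hence

$$\psi=\Gamma(\hat P^m\log S)+\tilde O(\delta).\tag{23}$$

### B. Upper bound on $H(D|y)$

Both $S$ and $D$ take $e^{O(TL)}$ values. In bounding their conditional entropies, we may therefore reveal whether $\mathcal G$ occurs and disregard $\mathcal G^c$, at a cost of $O(T)$.

On $\mathcal G$ we bound conditional entropies by description lengths. Suppose that a vector lies in a known subspace of dimension $j\le T$, within $\tilde O(\delta^x)$ of a known point. Then it can be described to accuracy $\delta^{x'}$, $x'\ge x$, with $j(x'-x)L+O(T\log L)$ nats.

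Describing $\hat P$ takes $\rho(q_1+1)L+O(T\log L)$ nats. By (23), $\hat P$ and $S$ determine $\psi$ to within $\tilde O(\delta)$. Thus

$$H(D|S)\lesssim\rho B_1TL .$$

From $y$, the receiver knows $P_2$ on $\mathcal K$ to within $\tilde O(r)$. Refining these values to accuracy $\delta$ takes $(1-\rho)(q_1+1)L+O(T\log L)$ nats, and determines their interpolant on the whole block to within $\tilde O(\delta)$. The difference between $P_2$ and this interpolant is a polynomial of degree at most $q_2$ that vanishes on $\mathcal K$. Its vector of values is $\tilde O(1)$ and lies in a known subspace of dimension $q_2-q_1$. Once this vector is also described to accuracy $\delta$, the input $S$ is known to within $\tilde O(\delta)$. Hence $H(S|y)\lesssim(B_2-\rho B_1)TL$, and

$$H(D|y)\le H(S|y)+H(D|S)\lesssim B_2TL.\tag{24}$$

### C. Upper bound on $H(S|y,D)$

The following lemma shows that $\Gamma$ suppresses almost no perturbation of $P_2$.

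**Lemma 5.** *Fix $\eta>0$ and any integer $m\ge1$ with $mB_1+B_2<1$. Let $\nu$ be the number of singular values not exceeding $\delta^\eta$ of the map*

$$\mathsf M\colon U\mapsto\Gamma(P_1^mU/P_2),\qquad\deg U\le q_2 .$$

*Then $\mathsf E[\nu1_{\mathcal G}]=o(T)$.*

*Proof:* See Appendix III. ∎

Fix $0<\eta<\rho/2$. Reveal to the receiver the polynomial $\tilde P$ obtained by rounding the coefficients of $P_2$ to the grid $\delta^{2\eta}\mathbb Z[i]$. This takes at most $2\eta TL+O(T\log L)$ nats. The remainder $U=P_2-\tilde P$ satisfies $\|U\|\le\sqrt N\delta^{2\eta}$. By (23),

$$\Gamma\bigl(\hat P^m\log(y/\tilde P)\bigr)-\psi=\Psi(U)+\tilde O(\delta),\qquad\Psi(U)\triangleq\Gamma\bigl(\hat P^m\log(1+U/\tilde P)\bigr).$$

So the receiver knows the function $\Psi$, and it knows $\Psi(U)$ to within $\tilde O(\delta)$. It also knows the linear map $\mathsf M'\colon U\mapsto\Gamma(\hat P^mU/\tilde P)$, which differs from $\mathsf M$ by $\tilde O(\delta^{2\eta})$ in operator norm. For large $L$, at most $\nu$ singular values of $\mathsf M'$ are therefore smaller than $\delta^\eta/2$.

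Reveal, to accuracy $\delta$, the projection of $U$ onto the corresponding right singular vectors. By Lemma 5, the expected cost is $o(TL)$.

Let $U'$ be any polynomial of norm at most $\sqrt N\delta^{2\eta}$ that is consistent with all this information. On the ball of that radius, the derivative of $\Psi$ differs from $\mathsf M'$ by $\tilde O(\delta^{2\eta})$. Hence

$$\|\mathsf M'(U-U')\|\le\tilde O(\delta)+\tilde O(\delta^{2\eta})\|U-U'\|,$$

and consequently

$$\|U-U'\|\le2\delta+2\delta^{-\eta}\|\mathsf M'(U-U')\|\le\tilde O(\delta^{1-\eta})+\tilde O(\delta^\eta)\|U-U'\| .$$

Thus $P_2$, and with it $S$, is known to within $\tilde O(\delta^{1-\eta})$. A further $\eta TL+O(T\log L)$ nats determine $S$. We conclude that $H(S|y,D)\le3\eta TL+o(TL)$. Since $\eta$ was arbitrary, (22) gives

$$I(S;y,D)\ge(1-\rho B_1)TL-o(TL).\tag{25}$$

### D. Coding

Suppose first that the fading is drawn independently in different blocks, so that the channel is memoryless from block to block. Fix $0<\alpha<\Pi^*$, which is equivalent to $\alpha>0$ and $\alpha B_2<(1-\alpha)(1-B_3)$. We use compress-and-forward [1] in two phases.

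During the first fraction $\alpha$ of the blocks, the transmitter sends a codeword from a random codebook drawn according to the law of $S$. The relay is silent and computes $D$ for each block. During the remaining blocks, the transmitter is silent and the relay sends a Slepian–Wolf bin index [17] of its descriptions.

In the second phase, the relay uses the input of Section VII-A without pilots. This input has entropy $TL+O(T)$. The output, together with the polynomial for $H_3$ described to accuracy $\delta$, determines the normalized input to within $\tilde O(\delta)$ outside an event of probability $O(1/L)$. The link therefore carries at least $(1-B_3)TL-O(T\log L)$ nats per block.

By (24) and the choice of $\alpha$, for large $L$ the receiver recovers all descriptions with vanishing error probability. It then decodes the message from $(y,D)$. By (25), the rate $\alpha(1-\rho B_1)L-o(L)$ is achievable.

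It remains to transfer this rate to the stationary channel. Fix the SNR and a code for independent blocks, with message set $\mathcal M$ and, after expurgation, maximal error probability at most $\epsilon$. Interleave many copies of this code block by block. By the Riemann–Lebesgue lemma, the fading covariances between different blocks of one copy vanish as the number of copies grows. The covariance within a block is nonsingular, so the fading law seen by one copy converges in total variation to the product law. With enough copies, each fails with probability at most $2\epsilon$.

By Markov's inequality, the probability that more than a fraction $\sqrt\epsilon$ of the copies fail is at most $2\sqrt\epsilon$. By the Gilbert–Varshamov bound, this fraction of errors can be corrected by an outer code over $\mathcal M$ of relative rate at least $1-2\sqrt\epsilon-\log2/\log|\mathcal M|$. Letting $\epsilon\to0$ and $|\mathcal M|\to\infty$ shows that the same rates are achievable on the stationary channel. Letting $L\to\infty$ and then $\alpha\uparrow\Pi^*$ proves Theorem 2. ∎

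## VIII. Quantize-Map-and-Forward and Constant Gaps

Corollary 1 shows that the approximation theorem of [2] does not extend to noncoherent stationary fading, whether one uses quantize-map-and-forward or any other strategy. For fixed regular fading, the gap to the cut-set bound stays bounded as the SNR grows [7]. The next result shows that this bound cannot be uniform over the spectra, even within the two-level family used for the examples in [7].

**Corollary 3.** *Fix $B_1,B_2,B_3\in(0,1)$ with $B_3<B_2$ and $B_1+B_2<1$. Consider regular unit-variance fading whose spectral densities equal $\Lambda$ for $|\lambda|>B_\ell/2$ and are constant for $|\lambda|\le B_\ell/2$. At $\mathsf{SNR}=1/\Lambda$, and as $\Lambda\to0$,*

$$C_{\rm cut}-C\ge\Bigl(\frac{\gamma\,\Pi^*}{1+\gamma}-o(1)\Bigr)\log\frac1\Lambda .$$

*Proof:* These spectra satisfy (3) with $c=1$, so the proofs of Theorem 1 and Proposition 1(a) apply. ∎

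This corollary concerns a joint limit of spectrum and SNR. It makes no claim about the fading number of a fixed channel.

The proof of Theorem 1 also indicates why the same obstruction does not arise when the fading is constant over blocks. A product of constants is constant, so the chain of Section VI-C gains no new dimensions after its first step. A product of bandlimited processes gains bandwidth at every step.

## IX. Conclusion

For bandlimited Rayleigh fading satisfying (1), with $B_3<B_2$ and $B_1+B_2<1$, the capacity pre-log of the noncoherent relay channel is strictly below that of the cut-set bound. For fixed $B_2$ and $B_3$ and small $B_1$, the loss is of exact order $B_1^2$. This order is attained by a relay that filters the logarithm of its observation, and it is not attained by any relay that decodes the message. The exact pre-log remains open. So does the coefficient of $B_1^2$, which our bounds determine to within a factor of two for $B_2\ge1/2$, and to within a factor of $1/\bigl(2B_2(1-B_2)\bigr)$ otherwise.

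## Appendix I. Proof of Lemma 2

We drop the index $\ell$. Let $g$ be the indicator of $[-s^2/2,T+s^2/2]$ convolved $s$ times with the uniform density on $[-s/2,s/2]$. Then $g=1$ on $[0,T]$, its support has length $N$, and its Fourier transform satisfies $|\hat g(x)|\le N\min\{1,(\pi s|x|)^{-s}\}$. Expanding $g(t)e^{2\pi i\lambda t}$ in a Fourier series gives

$$e^{2\pi i\lambda t}=\sum_{j\in\mathbb Z}c_j(\lambda)e^{2\pi ijt/N},\qquad0\le t\le T,$$

where $c_j(\lambda)=\hat g(j/N-\lambda)/N$. We have $|c_j|\le1$ and, for $|\lambda|\le B/2$,

$$\sum_{|j|>q/2}|c_j(\lambda)|\le2\sum_{j\ge1}\bigl(\pi(1+js/N)\bigr)^{-s}=O(s\pi^{-s})=O(\delta).$$

Write $H_k=\int e^{2\pi i\lambda k}\,d\xi(\lambda)$ for the spectral representation of the fading, and let the $W_{b,j}$ be independent standard complex Gaussians. Define

$$P_b(z)=\sum_{|j|\le q/2}\Bigl(\int_{-B/2}^{B/2}c_j(\lambda)e^{2\pi i\lambda bT}d\xi(\lambda)+\frac{\delta}{\sqrt N}W_{b,j}\Bigr)z^{j+q/2}.$$

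Parts (a) and (b) follow from the estimates above and (3).

For (c), let $\Sigma\succeq(\delta^2/N)I$ be the covariance matrix of all the coefficients, and let $K$ be that of the $n$ rotated fading values. The evaluation map has squared operator norm at most $N$. By (a), the covariance of the approximation error has trace $O(n\delta^2)$. For positive semidefinite matrices we have $\log\det(I+G+G')\le\log\det(I+G)+\operatorname{tr}G'$. Hence

$$\log\det(I+K/\delta^2)\le\log\det(I+2N\Sigma/\delta^2)+O(n)\le\log\det(3N\Sigma/\delta^2)+O(n).$$

By (6), the left side is at least $nBL-O(n)$. The matrix $\Sigma$ has dimension $(q+1)n/T=nB+O(n/L)$, so $\log\det\Sigma\ge-O(n\log L)$. ∎

## Appendix II. Proof of Lemma 3

By symmetry, assume that $q=\deg P\le q'=\deg P'$. Let $\alpha$ be the leading coefficient of $P$, and let $\zeta_1,\dots,\zeta_q$ be its roots in uniformly random order. Put $\tau=q'+1-q$, and let $\omega_1,\dots,\omega_\tau$ be the $\tau$-th roots of unity. We pass to the coordinates

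$$\Xi=\bigl(\alpha,\ (\zeta_i)_i,\ (P'(\zeta_i))_i,\ (P'(\omega_j))_j\bigr).$$

Let $v=\prod_{i<j}|\zeta_i-\zeta_j|$. The map $(\alpha,\zeta)\mapsto P$ is almost everywhere $q!$-to-one, and its Jacobian determinant has modulus $|\alpha|^qv$. Evaluation of $P'$ at the $q'+1$ nodes $\zeta_i,\omega_j$ has a determinant of modulus $v\,\tau^{\tau/2}\prod_j|P(\omega_j)/\alpha|$. The two factors $v$ cancel, and we obtain

$$h(\Xi)=h(P,P')-(q'+1)\mathsf E\log|\alpha|^2+\sum_j\mathsf E\log|P(\omega_j)|^2+\log(q!\,\tau^\tau).\tag{26}$$

By Lemma 2(b), $|\mathsf E\log|\alpha|^2|=O(L)$. All but $O(T/L)$ of the $\omega_j$ lie on the arc where the variance of $P$ is at least $1/2$, and each of the others contributes at least $-O(L)$. The sum in (26) is therefore at least $-O(T)$.

Landau's inequality $|\alpha|\prod_i\max\{1,|\zeta_i|\}\le\|P\|$ gives $\mathsf E\sum_i\log^+|\zeta_i|^2=O(L)$. Since $|P'(\zeta)|\le\sqrt N\|P'\|\max\{1,|\zeta|\}^{q'}$, it also gives $\mathsf E\sum_i\log^+|P'(\zeta_i)|^2=O(TL)$.

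For a complex random variable $U$, comparison with the density $(2\pi L|u|^2)^{-1}\exp\bigl(-|\log|u|^2|/L\bigr)$ yields

$$h(U)\le(1-1/L)\,\mathsf E\log|U|^2+(2/L)\,\mathsf E\log^+|U|^2+\log(2\pi L).$$

Apply this bound to each $\zeta_i$ and each $P'(\zeta_i)$, and apply (4) to the other coordinates, which are tame. This gives

$$h(\Xi)\le(1-1/L)\,\mathsf E\sum_i\log|P'(\zeta_i)|^2+O(T\log L).$$

We combine this with (26) and note that $(q'+1)\mathsf E\log|\alpha|^2$ differs from $(1-1/L)q'\,\mathsf E\log|\alpha|^2$ by $O(T)$. The lemma follows from the definition of the resultant. ∎

## Appendix III. Proof of Lemma 5

For large $L$ we have $mq_1+q_2<T$. Assume that $\mathcal G$ occurs, and let $U$ range over the span of the $\nu$ right singular vectors in question. Write

$$P_1^mU/P_2=U'+\mathsf MU\quad\text{at }z_1,\dots,z_T,$$

where $U'$ is a polynomial of degree at most $mq_1$ that depends linearly on $U$. Impose the conditions $\deg U<q_2$, $\deg U'<mq_1$, and $U(z_k)=U'(z_k)=0$ for $T<k\le N$. They leave a subspace of dimension at least

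$$\nu'=\max\{0,\ \nu-2(N-T)-2\}.$$

On this subspace, $P_1^mU-P_2U'$ has degree less than $N$, and its values at all $N$-th roots of unity are $\tilde O(\delta^\eta)\|U\|$. By Parseval's identity, so is its norm. The Sylvester matrix of $P_1^m$ and $P_2$ thus has at least $\nu'$ singular values that are $\tilde O(\delta^\eta)$, while all its singular values are $\tilde O(1)$. Hence, on $\mathcal G$,

$$m\log|\operatorname{Res}(P_1,P_2)|^2\le-\eta\nu'L+O(T\log L).$$

Hadamard's inequality $|\operatorname{Res}(P_1,P_2)|\le\|P_1\|^{q_2}\|P_2\|^{q_1}$ shows that $\mathcal G^c$ contributes at most $O(T\log L)$ to the expectation of the left side. Since $P_1$ and $P_2$ are independent, Lemmas 2(c) and 3 show that this expectation is at least $-O(T\log L)$. Therefore $\mathsf E[\nu'1_{\mathcal G}]=O(T\log L/L)$. As $N-T=o(T)$, the lemma follows. ∎

## Appendix IV. Proof of Proposition 1

*Upper bound in (a).* By (7) and (8),

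$$I(X,X_r;Y)\lesssim(1-B_3)nL-\theta A .$$

Revealing $a$ and all the fading coefficients gives

$$I(X;Y_r,Y|X_r)\le H(a)+\sum_k\mathsf E\log\bigl(1+(|H_{1,k}|^2+|H_{2,k}|^2)e^{a_k+1}\bigr)\lesssim A .$$

For every value of $A$, the smaller of these two bounds is at most $\Pi^*nL+O(n\log L)$.

*Lower bound in (a).* Consider a block in which the relay is silent and the transmitter uses the input of Section VII-A without pilots. Then $H(S)=TL+O(T)$. Describing $P_2$ to accuracy $\delta$ shows that $I(S;y)\ge(1-B_2)TL-o(TL)$.

Since $B_1+B_2<1$, we may take $m=1$ in the definition of $\Gamma$ and in Lemma 5. Fix $0<\eta<1$. On $\mathcal G$ we have $y_r/y=P_1/P_2+\tilde O(\delta)$. The map $U\mapsto\Gamma(Uy_r/y)$ is determined by $(y_r,y)$, lies within $\tilde O(\delta)$ of $\mathsf M$, and sends $P_2$ to a vector that is $\tilde O(\delta)$. It has at most $\nu$ singular values below $\delta^\eta/2$.

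Describing the projection of $P_2$ onto the corresponding right singular vectors to accuracy $\delta$ takes $o(TL)$ nats on average. The remaining component of $P_2$ is $\tilde O(\delta^{1-\eta})$. Thus $H(S|y_r,y)\le\eta TL+o(TL)$. Since $\eta$ is arbitrary, $I(S;y_r,y)=TL-o(TL)$.

Now let only the transmitter be active in a fraction $\Pi^*$ of the blocks, and only the relay in the others, as in Section VII-D. Choose all inputs independently. Mutual information is superadditive over blocks with independent inputs. Up to $o(L)$, the two cut values per channel use are therefore at least $\Pi^*L$ and

$$\bigl(\Pi^*(1-B_2)+(1-\Pi^*)(1-B_3)\bigr)L=\Pi^*L .$$

*Part (b).* If the relay can decode, then Fano's inequality and (6) give

$$nR\lesssim I(X;Y_r)\le H(a)+h(Y_r|a)-h(Y_r|X)\lesssim(1-B_1)A .$$

Together with (12), this yields $\bigl(1+\theta/(1-B_1)\bigr)R\le(1-B_3)L+O(\log L)$, which gives (2). ∎

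## References

[1] T. M. Cover and A. El Gamal, "Capacity theorems for the relay channel," *IEEE Trans. Inf. Theory*, vol. 25, no. 5, 1979.

[2] A. S. Avestimehr, S. N. Diggavi, and D. N. C. Tse, "Wireless network information flow: A deterministic approach," *IEEE Trans. Inf. Theory*, vol. 57, no. 4, 2011.

[3] X. Wu and A. Özgür, "Cut-set bound is loose for Gaussian relay networks," *IEEE Trans. Inf. Theory*, vol. 64, no. 2, 2018.

[4] A. El Gamal, A. Gohari, and C. Nair, "A strengthened cutset upper bound on the capacity of the relay channel and applications," *IEEE Trans. Inf. Theory*, vol. 68, no. 8, 2022.

[5] A. Lapidoth and S. M. Moser, "Capacity bounds via duality with applications to multiple-antenna systems on flat-fading channels," *IEEE Trans. Inf. Theory*, vol. 49, no. 10, 2003.

[6] A. Lapidoth, "On the asymptotic capacity of stationary Gaussian fading channels," *IEEE Trans. Inf. Theory*, vol. 51, no. 2, 2005.

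[7] T. Koch and G. Kramer, "On noncoherent fading relay channels at high signal-to-noise ratio," *IEEE Trans. Inf. Theory*, vol. 59, no. 4, 2013; arXiv:1108.2187.

[8] T. Koch and G. Kramer, "On the pre-log of Gaussian fading relay channels," in *Proc. IEEE Int. Symp. Inf. Theory*, Adelaide, 2005.

[9] R. H. Gohary and H. Yanikomeroglu, "Grassmannian signalling achieves tight bounds on the ergodic high-SNR capacity of the noncoherent MIMO full-duplex relay channel," *IEEE Trans. Inf. Theory*, vol. 60, no. 10, 2014.

[10] F. Zhang and A. Nosratinia, "The impact of coherence diversity on MIMO relays," arXiv:2303.04840.

[11] J. Sebastian and S. Diggavi, "Generalized degrees of freedom of noncoherent diamond networks," arXiv:1802.02667.

[12] V. I. Morgenshtern, E. Riegler, W. Yang, G. Durisi, S. Lin, B. Sturmfels, and H. Bölcskei, "Capacity pre-log of noncoherent SIMO channels via Hironaka's theorem," *IEEE Trans. Inf. Theory*, vol. 59, no. 7, 2013.

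[13] G. Koliander, E. Riegler, G. Durisi, and F. Hlawatsch, "Degrees of freedom of generic block-fading MIMO channels without a priori channel state information," arXiv:1310.2490.

[14] M. Christ, "Convolution, curvature, and combinatorics: A case study," *Int. Math. Res. Not.*, no. 19, 1998.

[15] M. Atiyah and N. Hitchin, *The Geometry and Dynamics of Magnetic Monopoles*. Princeton University Press, 1988.

[16] A. V. Oppenheim, R. W. Schafer, and T. G. Stockham, "Nonlinear filtering of multiplied and convolved signals," *Proc. IEEE*, vol. 56, no. 8, 1968.

[17] D. Slepian and J. K. Wolf, "Noiseless coding of correlated information sources," *IEEE Trans. Inf. Theory*, vol. 19, no. 4, 1973.
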